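\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Martingale-Free Convergence Proof\\ for the Stochastic Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Thoppe, Borkar and Manjunath
that the Kaczmarz algorithm, run on noisy data with Robbins--Monro stepsizes,
almost surely has the same limit as its noiseless counterpart. The key
observation is that the upward increments of the \emph{cube} of the error are
summable. As a result, no limiting o.d.e., stability criterion, martingale
convergence theorem or maximal inequality is needed. The hypotheses are those
of the original theorem.
\end{abstract}

\section{Introduction}

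\subsection{Kaczmarz algorithm}

The Kaczmarz algorithm \cite{Kaczmarz} solves a linear system by projecting
onto one equation at a time. In network tomography the equations correspond to
paths, and each measurement gives a noisy value of the right hand side of just
one of them. For this setting, Thoppe, Borkar and Manjunath \cite{TBM} proposed
the stochastic approximation Kaczmarz (SAK) algorithm. Their main result
\cite[Theorem~2]{TBM} says that it converges almost surely (a.s.) to the
solution of the mean system nearest to the initial point. This article gives a
short, self-contained proof of that result.

\subsection{Almost sure convergence}

The proof in \cite{TBM} checks the hypotheses of two general theorems of
stochastic approximation \cite[Chapters~2,~3]{Borkar}. One keeps the iterates
bounded, and the other makes bounded iterates track an o.d.e.

The simplest alternative we know is the supermartingale method of Gladyshev
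\cite{Gladyshev} and Robbins and Siegmund \cite{RS}; see
\cite{Vidyasagar,Weissmann} for recent accounts. For the SAK algorithm, it
shows that the squared error plus a deterministic correction is a nonnegative
supermartingale. This is brief, but the main difficulty, namely that the error
has a limit along almost every path, is passed on to Doob's convergence
theorem. The arguments of \cite{Orabona,LM} start, as we do, from summability
of weighted squared errors. They then apply martingale convergence to the noise
and examine excursions between two levels. The deterministic proof of \cite{KH}
assumes a pathwise condition on the noise, which remains to be verified.

Our ingredients have the following antecedents. The mean square estimate in
Step~1 below is standard: see \cite{SV} for the noiseless case and
\cite[eq.~(26)]{MM} for independent noise. Lemma~\ref{lem:cube} is a variant of
a sequence lemma of Alber, Iusem and Solodov \cite{AIS}, a version of which is
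used for stochastic algorithms in \cite{Mairal}. That lemma requires increments
bounded by a constant times the stepsize, and would suffice here if the noise
were bounded. The device of passing to a higher power comes from variants of
Barb\u{a}lat's lemma in continuous time; see \cite{Tao} and
\cite[proof of Lemma~6]{FW}.

\subsection{Summary of our work}

We show that this device removes the need for martingale convergence, even for
unbounded noise having only a finite variance. Let $r_k$ be the norm of the
error and $\eta_k$ the stepsize. Telescoping gives
$\sum_k\eta_k\E r_k^2<\infty$. In one step $r_k$ rises by at most $d_k$, the
size of the noise term, which is independent of $r_k$ and has mean
$O(\eta_k)$. To first order, $r_k^2$ then rises by at most $2d_kr_k$. This need
not be summable, which is why the usual proof has to exploit cancellation along
the path. But the corresponding bound for $r_k^3$ is $3d_kr_k^2$, and its
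summability is just what the telescoping provides.

The only limit theorem we use is that a series of nonnegative random variables
with summable means is a.s.\ finite. The proof of the theorem involves neither
filtrations nor conditional expectations.

\section{Model and problem description}\label{sec:model}

We keep the setting of \cite{TBM}. Write $[m]:=\{1,\dots,m\}$, and let
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner
product. The matrix $A\in\R^{m\times N}$, $m<N$, has full row rank, transpose
$A'$ and row space $\mathcal R_A$. As in \cite{TBM}, its rows $a_1,\dots,a_m$
are scaled to unit norm.

The measurement vector is $Y=AX+W$, where $X$ and $W$ have finite second
moments and $\E W=0$. Put $b:=\E Y=A\,\E X$. The row index $Z\in[m]$ satisfies
$\lambda_i:=\Pr\{Z=i\}>0$ for every $i$. The sequences $\{X_k\}$, $\{W_k\}$,
$\{Z_k\}$, $k\ge1$, are mutually independent and consist of IID copies of $X$,
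$W$, $Z$. With $Y_k:=AX_k+W_k$, the $k$-th observation is the index $Z_k$
together with the single coordinate $\mathcal Y_k:=Y_k(Z_k)$. The observation
errors
\[
w_k:=\mathcal Y_k-b(Z_k)
\]
are thus IID, with
$\sigma^2:=\E w_k^2=\sum_i\lambda_i\operatorname{Var}Y(i)<\infty$.

Finally, we are given an initial point $x_0\in\R^N$ and deterministic stepsizes
$\eta_k>0$, not necessarily monotone, with
\begin{equation}\label{eq:steps}
\sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2<\infty .
\end{equation}

\section{Preliminaries}

\subsection{A lemma on sequences}

\begin{lemma}\label{lem:cube}
Let $r_k,d_k\ge0$ satisfy $r_{k+1}\le r_k+d_k$ for all $k\ge n$. If
\[
\liminf_k r_k=0,\qquad \sum_k d_kr_k^2<\infty,\qquad \sum_k d_k^2<\infty,
\]
then $r_k\to0$.
\end{lemma}

\begin{proof}
For $k\ge n$,
\[
r_{k+1}^3-r_k^3\le 3d_k(r_k+d_k)^2\le 6(d_kr_k^2+d_k^3)=:c_k,
\]
and $\sum_kc_k<\infty$. Hence $\limsup_kr_k^3\le r_j^3+\sum_{k\ge j}c_k$ for
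every $j\ge n$. Let $j\to\infty$ along a subsequence on which $r_j\to0$.
\end{proof}

\subsection{Kaczmarz algorithm}

The solution of $Ax=b$ nearest to $x_0$, which is the point that the noiseless
Kaczmarz algorithm computes, is
\begin{equation}\label{eq:xstar}
x^*:=x_0+A'\alpha^*,\qquad \alpha^*:=(AA')^{-1}(b-Ax_0).
\end{equation}
We need only the evident facts that $Ax^*=b$ and $x^*-x_0\in\mathcal R_A$.

A vector of $\mathcal R_A$ that is orthogonal to every row is zero. So the
quadratic form $\sum_i\lambda_i\langle a_i,u\rangle^2$ is positive definite on
$\mathcal R_A$, that is, for some $\zeta>0$,
\begin{equation}\label{eq:zeta}
\sum_{i\in[m]}\lambda_i\langle a_i,u\rangle^2\ge\zeta\|u\|^2
\qquad\text{for all }u\in\mathcal R_A .
\end{equation}

\section{The SAK Algorithm}

The algorithm of \cite{TBM} is
\begin{equation}\label{eq:SAK}
x_{k+1}=x_k+\eta_k\big[\mathcal Y_{k+1}-\langle a_{Z_{k+1}},x_k\rangle\big]
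a_{Z_{k+1}} .
\end{equation}
Each step adds a multiple of a row, so $x_k=x_0+A'\alpha_k$ for a unique
$\alpha_k\in\R^m$, and the error $u_k:=x_k-x^*$ lies in $\mathcal R_A$. Put
\[
r_k:=\|u_k\|,\qquad s_k:=\langle a_{Z_{k+1}},u_k\rangle,\qquad
d_k:=\eta_k|w_{k+1}| .
\]
Since $Ax^*=b$, we can split \eqref{eq:SAK} into a noiseless step and a noise
term of norm $d_k$:
\begin{equation}\label{eq:split}
u_{k+1}=v_k+\eta_kw_{k+1}a_{Z_{k+1}},\qquad v_k:=u_k-\eta_ks_ka_{Z_{k+1}} .
\end{equation}
By induction, $u_k$ is a square integrable function of the first $k$
observations. In particular, $u_k$, $Z_{k+1}$ and $Y_{k+1}$ are mutually
independent.

\begin{theorem}[{\cite[Theorem~2]{TBM}}]\label{thm:main}
Almost surely, $x_k\to x^*$ and $\alpha_k\to\alpha^*$.
\end{theorem}

\begin{proof}
Choose $n$ such that $\eta_k\le1$ for $k\ge n$. For these $k$,
\begin{equation}\label{eq:v}
\|v_k\|^2=r_k^2-\eta_k(2-\eta_k)s_k^2\le r_k^2-\eta_ks_k^2 .
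\end{equation}

\emph{Step 1: the mean square.} The two terms of $u_{k+1}$ in \eqref{eq:split}
are orthogonal in the mean, because independence gives
\[
\E\big[w_{k+1}\langle a_{Z_{k+1}},v_k\rangle\big]
=(1-\eta_k)\sum_i\lambda_i\,\E[Y(i)-b(i)]\;\E\langle a_i,u_k\rangle=0 .
\]
So, by \eqref{eq:v},
\begin{equation}\label{eq:ms}
\E r_{k+1}^2\le \E r_k^2-\eta_k\E s_k^2+\sigma^2\eta_k^2 .
\end{equation}
Also $\E s_k^2=\sum_i\lambda_i\E\langle a_i,u_k\rangle^2\ge\zeta\,\E r_k^2$ by
\eqref{eq:zeta}. Summing \eqref{eq:ms} over $k\ge n$ and using
\eqref{eq:steps}, we get
\begin{equation}\label{eq:sum}
\sum_k\eta_k\E r_k^2<\infty .
\end{equation}

\emph{Step 2: the sample paths.} By \eqref{eq:split}, \eqref{eq:v} and the
triangle inequality, $r_{k+1}\le r_k+d_k$ for $k\ge n$. Now $d_k$ is
independent of $r_k$, and $\E d_k\le(\E d_k^2)^{1/2}=\sigma\eta_k$. Hence
\[
\E\sum_k\big(\eta_kr_k^2+d_kr_k^2+d_k^2\big)
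\le(1+\sigma)\sum_k\eta_k\E r_k^2+\sigma^2\sum_k\eta_k^2<\infty .
\]
So $\sum_k\eta_kr_k^2$, $\sum_kd_kr_k^2$ and $\sum_kd_k^2$ are all a.s.\
finite. As $\sum_k\eta_k=\infty$, finiteness of the first series forces
$\liminf_kr_k=0$. Lemma~\ref{lem:cube} now gives $r_k\to0$ a.s. Thus
$x_k\to x^*$ and $\alpha_k-\alpha^*=(AA')^{-1}Au_k\to0$ a.s.
\end{proof}

\section{Extensions}

The proof of Theorem~\ref{thm:main} is complete. We record three further
situations that the same argument covers.

\begin{enumerate}
\item \emph{Arbitrary rank.} Full row rank served only to define $\alpha_k$ and
to write \eqref{eq:xstar}. For any $m$, $N$ and any rank, the system $Ax=b$ is
consistent because $b=A\,\E X$. It therefore has exactly one solution $x^*$ in
$x_0+\mathcal R_A$, and the proof that $x_k\to x^*$ a.s.\ is unchanged.

\item \emph{Markov row selection.} Let $\{Z_k\}$ be an irreducible aperiodic
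Markov chain on $[m]$, independent of $\{Y_k\}$. Redefine
$d_k:=\eta_k\|Y_{k+1}-b\|$ and $\sigma^2:=\E\|Y-b\|^2$. Then $d_k$ bounds the
noise term and is independent of $r_k$, so Step~2 applies once we have
\eqref{eq:sum}.

Since $Y_{k+1}$ is independent of $(u_k,Z_{k+1})$, the cross term in Step~1
still vanishes and \eqref{eq:ms} holds. Hence $\sum_k\eta_k\E s_k^2<\infty$ and
$\sup_k\E r_k^2<\infty$. The latter gives $\E\|u_{k+1}-u_k\|^2=O(\eta_k^2)$.
Fix $L\ge1$ such that all $(L+1)$-step transition probabilities are positive.
Then $\delta_k:=\E\|u_k-u_{k-L}\|^2$, defined for $k>L$, is summable. Given the
observations up to time $k-L$, the index $Z_{k+1}$ takes each value with
probability at least some fixed $p>0$. So \eqref{eq:zeta} gives
$\E\langle a_{Z_{k+1}},u_{k-L}\rangle^2\ge p\zeta\,\E r_{k-L}^2$, whence
\[
\E r_k^2\le2\E r_{k-L}^2+2\delta_k
\le\frac{4}{p\zeta}\big(\E s_k^2+\delta_k\big)+2\delta_k .
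\]
Multiplying by $\eta_k$ and summing yields \eqref{eq:sum}.

This is the first of several extensions that \cite[Section~5]{TBM} indicates by
reference to the literature. The others, such as controlled Markov selection
and heavy tailed data, lie outside \cite[Theorem~2]{TBM}, and we do not treat
them.

\item \emph{Uncorrelated noise.} Let $\{Z_k\}$ be IID as in
Section~\ref{sec:model} and independent of $\{Y_k\}$. Of the $Y_k$, assume only
that they have mean $b$, that $\|Y_k-b\|\le\sigma$ for a constant $\sigma$, and
that $\E[(Y_j-b)(Y_k-b)']=0$ for $j\ne k$. Once $Z_1,\dots,Z_{k+1}$ are fixed,
$v_k$ is an affine function of $Y_1,\dots,Y_k$. So the cross term again has
mean zero. As $Z_{k+1}$ is still independent of $u_k$, Step~1 goes through.
Step~2 holds with $d_k:=\sigma\eta_k$, and so $x_k\to x^*$ a.s. Here the noise
need not be a martingale difference sequence at all.
\end{enumerate}

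\end{document}
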